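# Local Rank Tests with Square Integrable Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiscale statistic of Dümbgen (2002) combines local linear rank statistics with a weight function $\beta$ and a score function $q$. We study its null distribution when $\beta$ has bounded variation and $q$ is a difference of monotone square integrable functions, both centered and nondegenerate. The statistic converges to its Brownian analogue if, and only if, under every copula the squared correlation of $\beta$ and $q$ is at most twice the mutual information. Otherwise it grows like $(\log n)^{1/2}$, and we identify the constant. For linear $\beta$ the criterion holds for all such $q$. After a modification of the additive correction terms, the Brownian limit holds for all such pairs $(\beta,q)$.

**Keywords and phrases.** copula, entropy, exponential inequality, linear rank statistic, multiscale testing

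# 1 Introduction

Let $Y_1,\dots,Y_n$ be independent random variables with continuous distribution functions, observed at points $x_1<\dots<x_n$. In order to locate monotone trends in such data, Dümbgen (2002) uses the local rank statistics

$$T_{jk}:=\sum_{i=j+1}^k\beta\Big(\frac{i-j}{k-j+1}\Big)\,q\Big(\frac{R_{jk}(i)}{k-j+1}\Big),$$

where $R_{jk}(i)$ is the rank of $Y_i$ among $Y_{j+1},\dots,Y_k$. The functions $\beta,q$ are given on $]0,1[$ and vanish elsewhere. These statistics are combined into

$$T:=\max_{0\le j<k\le n,\ k-j\le m}\big(s_{k-j}|T_{jk}|-c_{k-j}\big).$$

We write $T^*_{jk}$ and $T^*$ when the $Y_i$ are replaced with independent uniform variables $U_i$ on $[0,1]$. If $\beta$ and $q$ are non-decreasing and odd about $1/2$, then by his Theorem 1.1 the quantiles of $T^*$ are simultaneous critical values for all local hypotheses of monotonicity. This holds for any constants $s_d,c_d\ge0$. The choice of constants decides whether the critical values stay bounded as $n\to\infty$.

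Put $\sigma(g):=(\int_0^1g^2)^{1/2}$ and $C(t):=(2\log(1/t))^{1/2}$. Throughout we take

$$(1.1)\qquad s_d:=\frac{1+h_d}{\sigma(\beta)\sigma(q)d^{1/2}},\qquad c_d:=C(d/n),\qquad m:=\lfloor un\rfloor,$$

where $-1\le h_d=O(d^{-1})$ and $u\in\,]0,1]$ is fixed. The main limit theorem of Dümbgen (2002, Theorem 2.1) states that $T^*$ converges in distribution to

$$T^\circ:=\sup_{s,t\in[0,1]:\,0<t-s\le u}\left(\frac{1}{\sigma(\beta)(t-s)^{1/2}}\Big|\int_0^1\beta\Big(\frac{x-s}{t-s}\Big)dW(x)\Big|-C(t-s)\right),$$

with $W$ a standard Brownian motion. It assumes that $\beta$ is odd and of bounded variation, and that $q$ is odd and non-decreasing. There are three further conditions on $q$: it is convex on $[1/2,1[$, it satisfies $\int_0^{1-\delta}(q(x+\delta)-q(x))^2dx=O(\delta)$, and $g=q$ satisfies

$$(1.2)\qquad M(g,\lambda):=\int_0^1e^{\lambda g(x)}dx\le\exp\big(\sigma(g)^2\lambda^2/2\big)\quad\text{for all }\lambda\in\mathbb R.$$

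A single rank statistic needs much less. For monotone scores, square integrability suffices for asymptotic normality; see Hájek (1961).

We keep the assumption that $\beta$ has bounded variation, and let $q$ be any centered difference of monotone square integrable functions. No symmetry is assumed. In this class we replace the three conditions with one that is necessary and sufficient (Theorem 2.1). It involves $\beta$ and $q$ jointly. For $\beta(x)=2x-1$ it holds for every $q$ in the class, even if $q$ has no moment of order above two. We also give correction terms under which $T^\circ$ is the limit for all pairs in the class (Theorem 2.2).

The terms $c_d$ go back to Dümbgen and Spokoiny (2001). Rohde (2008) treats multiscale signed rank tests, and Arias-Castro et al. (2018) treat scans of global ranks. For sums of independent variables, windows of logarithmic length are governed by Cramér's rate function (Erdős and Rényi 1970, Shao 1995), and Köhne and Mies (2025) show that the additively corrected statistic can diverge even for sub-Gaussian summands. For ranks the relevant rate function is the one of Woodworth (1970), a minimal entropy over copulas; see also Mukherjee (2016). Duan, Lyu and Powell (2026) obtain exact asymptotics of the corresponding moment generating function for a fixed continuous cost. We need a bound that is uniform from normal to large deviations and allows unbounded scores. This is Corollary 4.2, our main new tool.

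Section 2 states the two theorems, and Section 3 evaluates the criterion in examples. Section 4 collects inequalities for linear rank statistics. The proofs are in Section 5.

# 2 Normalizing constants

Our standing assumptions are:

$$(2.1)\qquad \beta\text{ has bounded total variation},\quad\textstyle\int_0^1\beta=0,\quad\sigma(\beta)>0;$$

$$(2.2)\qquad q=q_1-q_2\text{ with }q_1,q_2\text{ non-decreasing and square integrable on }]0,1[,\quad\textstyle\int_0^1q=0,\quad\sigma(q)>0.$$

A *copula density* is a probability density $\psi$ on $]0,1[^2$ with uniform marginals. Its correlation and its mutual information are

$$\rho(\psi):=\iint\frac{\beta(x)q(v)}{\sigma(\beta)\sigma(q)}\,\psi(x,v)\,dx\,dv,\qquad H(\psi):=\iint\psi\log\psi .$$

With suprema over copula densities, define

$$\gamma:=\sup_{0<H(\psi)<\infty}\frac{|\rho(\psi)|}{(2H(\psi))^{1/2}},\qquad\Lambda(\theta):=\sup_\psi\big(\theta|\rho(\psi)|-H(\psi)\big)\quad(\theta\ge0).$$

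The function $\Lambda$ is nonnegative and convex with $\Lambda(0)=0$. Interchanging two suprema gives $\gamma^2=\sup_{\theta>0}2\Lambda(\theta)/\theta^2$.

**Theorem 2.1** *Suppose that (2.1–2.2) hold, and let $T^*$ be defined with the constants (1.1). Then $1\le\gamma<\infty$, and as $n\to\infty$:*

*(a) If $\gamma=1$, then $T^*$ converges in distribution to $T^\circ$.*

*(b) If $\gamma>1$, then $T^*/(2\log n)^{1/2}\to\gamma-1$ in probability.*

*Thus $T^*$ converges in distribution to $T^\circ$ if, and only if, $\rho(\psi)^2\le2H(\psi)$ for all copula densities $\psi$.*

The divergence in part (b) can be removed by enlarging the correction terms to

$$(2.3)\qquad\tilde c_d:=\max\Big\{c_d,\ \inf_{\theta>0}\frac{d\Lambda(\theta)+\log(n/d)}{\theta\,d^{1/2}}\Big\}.$$

**Theorem 2.2** *Suppose that (2.1–2.2) hold. Let $\tilde T^*$ be defined like $T^*$, with $s_d,m$ as in (1.1) and $\tilde c_d$ in place of $c_d$. Then $\tilde T^*$ converges in distribution to $T^\circ$, and $0\le T^\circ<\infty$ almost surely.*

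The next result shows how little the correction terms have changed.

**Proposition 2.3** *Under (2.1–2.2), $\Lambda(\theta)/\theta^2\to1/2$ as $\theta\downarrow0$, and $1\le\gamma\le\sup|\beta|/\sigma(\beta)$.*

**Remark 1.** We have $\tilde c_n=c_n=0$. For $d<n$, inserting $\theta=c_d/(\gamma d^{1/2})$ and $\theta=c_d/d^{1/2}$ into (2.3) yields

$$(2.4)\qquad c_d\le\tilde c_d\le\gamma c_d,\qquad\text{and}\qquad\tilde c_d/c_d\to1\ \text{ as }\ \log(n/d)/d\to0 .$$

So the two corrections coincide if $\gamma=1$. In general they agree to first order on windows much longer than $\log n$.

**Remark 2.** For odd and non-decreasing $\beta,q$, the finite-sample confidence statements of Dümbgen (2002) remain valid with $\tilde c_d$, because his Theorem 1.1 allows arbitrary nonnegative constants.

# 3 Examples

Two simple criteria decide many cases. Let $e(g):=\sigma(g)^{-4}\int_0^1g^4-3$ be the excess kurtosis of $g$.

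**Proposition 3.1** *Suppose that (2.1–2.2) hold.*

*(a) If (1.2) holds for $g=\beta$ or for $g=q$, then $\gamma=1$.*

*(b) If $\beta,q$ are bounded and odd about $1/2$, and if $e(\beta)e(q)>6$, then $\gamma>1$.*

**Scores satisfying (1.2).** Part (a) with $g=q$ gives Theorem 2.1 of Dümbgen (2002), without convexity, symmetry or the condition on the increments of $q$.

**Linear and two-sample weights.** The functions $\beta(x)=2x-1$ and $\beta(x)=\operatorname{sign}(2x-1)$ satisfy (1.2), since $\sinh(\lambda)/\lambda\le e^{\lambda^2/6}$ and $\cosh\lambda\le e^{\lambda^2/2}$. For these weights $T^*$ converges to $T^\circ$ for every $q$ satisfying (2.2). This includes the following scores:

- the Savage scores $q(x)=-\log(1-x)-1$;
- the scores $q(x)=(1-x)^{-a}-x^{-a}$ with $0<a<1/2$, for which $M(q,\lambda)=\infty$ whenever $\lambda\ne0$;
- the locally optimal scores $-(f'/f)\circ F^{-1}$ of any log-concave density $f$ with distribution function $F$ and finite Fisher information.

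**Polynomial scores.** Let $\beta(x)=q(x)=(2x-1)^5$. This pair satisfies all assumptions of Dümbgen's theorem except (1.2). Here $e(\beta)e(q)=(58/21)^2>6$, so $T^*$ diverges although the scores are smooth and bounded.

# 4 Auxiliary results for linear rank statistics

From now on we assume (2.1–2.2) and, without loss of generality, $\sigma(\beta)=\sigma(q)=1$. Let $V$ be the total variation of $\beta$ on $\mathbb R$, so that $|\beta|\le V/2$. The letter $K$ stands for positive constants depending only on $\beta$, $q$ and $(h_d)$, and $K_\epsilon$ may also depend on $\epsilon$. Their values may change between occurrences.

We use an infinite sequence $U_1,U_2,\dots$ of independent uniform variables. For a *window* $I=\{j+1,\dots,k\}$ of length $|I|=d$, let $R_I(i)$ be the rank of $U_i$ within $I$, and put

$$b_I(i):=\beta\Big(\frac{i-j}{d+1}\Big),\qquad T_I(g):=\sum_{i\in I}b_I(i)\,g\Big(\frac{R_I(i)}{d+1}\Big),\qquad L_I(g):=\sum_{i\in I}b_I(i)\,g(U_i).$$

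Thus $T_I:=T_I(q)=T^*_{jk}$, and $b_I(i)=0$ for $i\notin I$.

Call $g$ *elementary* if it is nonnegative and monotone on $]0,1[$ with $\sigma(g)\le1$. Taking positive and negative parts of $q_1,q_2$, we write $q$ as a linear combination of four elementary functions. Let $A_d$ be their largest value at the points $r/(d+1)$, $1\le r\le d$. A non-increasing elementary $g$ satisfies $xg(x)^2\le\int_0^xg^2$ and $\sum_rg(r/(d+1))\le d+1$, and the non-decreasing case is symmetric. Hence

$$(4.1)\qquad A_d=o(d^{1/2})\qquad\text{and}\qquad|T_I|\le K|I|.$$

The first three results concern a single window.

**Proposition 4.1** *For each $\epsilon>0$ there is a $d_\epsilon$ with the following property. If $d\ge d_\epsilon$, $a\in\mathbb R^d$, and $\pi$ is a uniform random permutation of $\{1,\dots,d\}$, then*

$$\log\mathbb E\exp\Big(\sum_{i=1}^d\beta\Big(\frac i{d+1}\Big)a_{\pi(i)}\Big)\le d\sup_\psi\Big(\iint\beta(x)a_{\lceil dv\rceil}\psi(x,v)\,dx\,dv-H(\psi)\Big)+\epsilon\|a\|_2+V\|a\|_\infty+K_\epsilon .$$

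**Corollary 4.2** *For each $\epsilon>0$ there is a $d_\epsilon$ such that*

$$\mathbb E\exp(\pm\theta T^*_{0d})\le K_\epsilon\exp\big(d\Lambda(\theta)+\epsilon\theta d^{1/2}\big)\quad\text{for all }d\ge d_\epsilon\text{ and }\theta\ge0 .$$

The term $\epsilon\theta d^{1/2}$ amounts to shifting the standardized statistic by $\epsilon$, and the prefactor depends on neither $d$ nor $\theta$. The following lower bound is essentially due to Woodworth (1970). We include its short proof.

**Proposition 4.3** *Let $\psi$ be a copula density with a constant rational value on each square of a regular $L\times L$ grid, and let $\epsilon>0$. As $d\to\infty$ along the multiples of a suitable integer,*

$$\mathbb P\big\{|T^*_{0d}|\ge d(|\rho(\psi)|-\epsilon)\big\}\ge\exp\big(-dH(\psi)-O(\log d)\big).$$

The remaining results compare overlapping windows. Truncated scores are handled by a uniform version of Hájek's approximation.

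**Proposition 4.4** *Let $g$ be elementary, $N\ge1$, $\nu\ge1$ and $\bar g:=\min\{g,(N/\nu)^{1/2}\}$. With probability at least $1-K\exp(-\nu^{1/5}/K)$,*

$$|T_I(\bar g)-L_I(\bar g)|\le K\nu^{-1/10}N^{1/2}\quad\text{for all windows }I\subset\{1,\dots,N\}\text{ with }|I|\ge N/2 .$$

Extreme ranks affect the comparison only when they fall into a small set of positions.

**Proposition 4.5** *Let $\nu\ge3$, $\delta:=\nu^{-3}$, $N\ge1/\delta$ and $J:=\{1,\dots,N\}$. Let $\mathcal I$ consist of the windows obtained from $J$ by deleting at most $\delta N$ indices at each end. There is a nonrandom set $B\subset J$ with $\#B\le KN/\nu^2$ such that, with probability at least $1-K\exp(-\nu^{1/5}/K)$,*

$$\max_{I\in\mathcal I}|T_I-T_J|\le K\nu^{-1/10}N^{1/2}+KA_N(1+X),$$

*where $X$ is the number of $i\in B$ with $\min\{R_J(i),N+1-R_J(i)\}\le2\nu$.*

We shall control $X$ jointly with $T_J$, by means of the next inequality.

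**Proposition 4.6** *Let $a,b\in\mathbb R^N$, let $\pi$ be a uniform random permutation of $\{1,\dots,N\}$, and let $B,B'\subset\{1,\dots,N\}$. Put $Z:=\sum_ib_ia_{\pi(i)}$ and $X:=\#\{i\in B:\pi(i)\in B'\}$. Then for $t\ge0$,*

$$\mathbb Ee^{Z+tX}\le\exp\Big(\frac{\#B\,\#B'}N\,e^{t+4\|a\|_\infty\|b\|_\infty}\Big)\,\mathbb Ee^Z .$$

# 5 Proofs

We begin with some facts about discretization. Since $i/(d+1)$ lies in $](i-1)/d,i/d[$,

$$(5.1)\qquad\sum_{i=1}^dd\int_{(i-1)/d}^{i/d}\Big|\beta(x)-\beta\Big(\frac i{d+1}\Big)\Big|dx\le V,\qquad\text{whence}\quad\Big|\sum_ib_I(i)\Big|\le V .$$

The cell averages $\bar a_r:=d\int_{(r-1)/d}^{r/d}q$ satisfy

$$(5.2)\qquad\|\bar a\|_2\le d^{1/2},\qquad\|\bar a\|_\infty=o(d^{1/2}),\qquad\sum_{r=1}^d\Big|\bar a_r-q\Big(\frac r{d+1}\Big)\Big|=o(d^{1/2}).$$

The first two statements follow from the Cauchy–Schwarz inequality. For the third it suffices to consider a non-increasing elementary $g$ in place of $q$. The term $r=1$ is $o(d^{1/2})$, and by telescoping the other terms sum to at most $g(1/d)=o(d^{1/2})$.

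Next write $\beta=v_+-v_-$ with non-decreasing functions $v_\pm$ that vanish on $]-\infty,0]$ and equal $V/2$ on $[1,\infty[$. For $0<y<V/2$ the set $\{v_\pm>y\}$ is a half-line with endpoint $x_\pm(y)\in[0,1]$. For $I=\{j+1,\dots,j+d\}$ put $\ell_\pm(I,y):=j+\#\{1\le i\le d:v_\pm(i/(d+1))\le y\}$. Since $v_\pm=\int_0^{V/2}1\{v_\pm>y\}dy$, any numbers $\xi_i$ with partial sums $S_\ell$ satisfy

$$(5.3)\qquad\sum_ib_I(i)\xi_i=\int_0^{V/2}\big(S_{\ell_-(I,y)}-S_{\ell_+(I,y)}\big)dy,\qquad\text{where}\quad|\ell_\pm(I,y)-j-x_\pm(y)d|\le1 .$$

We also use Bernstein's maximal inequality. If $\xi_i$ are independent and centered, with $|\xi_i|\le M$ and total variance at most $v$, then $\mathbb P\{\max_\ell|S_\ell|\ge t\}\le2\exp(-t^2/(2v+Mt))$.

**Proof of Proposition 2.3.** For a copula density $\psi$ and almost every $v$, Jensen's inequality gives

$$\lambda\int\beta(x)\psi(x,v)\,dx-\int\psi(x,v)\log\psi(x,v)\,dx\le\log M(\beta,\lambda).$$

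Taking $\lambda=\pm\theta q(v)$ and integrating, we get

$$(5.4)\qquad\Lambda(\theta)\le\max_\pm\int_0^1\log M(\beta,\pm\theta q(v))\,dv .$$

By Hoeffding's lemma, $0\le\log M(\beta,\lambda)\le\lambda^2\sup\beta^2/2$, so $\gamma\le\sup|\beta|$. Moreover $\lambda^{-2}\log M(\beta,\lambda)\to1/2$ as $\lambda\to0$. Dominated convergence yields $\limsup_{\theta\downarrow0}\Lambda(\theta)/\theta^2\le1/2$.

If $g$ is bounded and centered, then $\psi(x,v)=1+\theta\beta(x)g(v)$ is a copula density for small $\theta$. It has $\rho(\psi)=\theta\int qg$ and $H(\psi)=\theta^2\sigma(g)^2/2+O(\theta^3)$. Thus $\liminf_{\theta\downarrow0}\Lambda(\theta)/\theta^2\ge\int qg-\sigma(g)^2/2$, which tends to $1/2$ as $g\to q$ in $L^2$. In particular $\gamma\ge1$. $\square$

**Proof of Proposition 3.1.** Part (a) follows from (5.4) and from the same inequality with $\beta$ and $q$ interchanged.

For part (b) take $\psi=1+\phi$ with small $\theta>0$ and

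$$\phi(x,v):=\theta\beta(x)q(v)+\frac{\theta^2}2\big(\beta(x)^2-1\big)\big(q(v)^2-1\big).$$

Put $\mu:=\int\beta^4$, $\mu':=\int q^4$ and $w:=(\mu-1)(\mu'-1)$. Since $\beta$ and $q$ are odd, $\rho(\psi)=\theta$. Up to $O(\theta^5)$, the integrals of $\phi^2,\phi^3,\phi^4$ are $\theta^2+w\theta^4/4$, $3w\theta^4/2$ and $\mu\mu'\theta^4$, respectively. Therefore

$$H(\psi)=\iint\Big(\frac{\phi^2}2-\frac{\phi^3}6+\frac{\phi^4}{12}\Big)+O(\theta^5)=\frac{\theta^2}2+\frac{6-e(\beta)e(q)}{24}\,\theta^4+O(\theta^5).$$

This is less than $\rho(\psi)^2/2$ for small $\theta$. $\square$

**Proof of Theorem 2.2.** For $0<\eta<u$ write $\tilde T^*=\max(T'_\eta,T''_\eta)$, where $T'_\eta$ is the maximum over windows of length at most $\eta n$ and $T''_\eta$ is the maximum over the others. Let $T^\circ_\eta$ be defined like $T^\circ$ with the restriction $t-s\ge\eta$. We prove two claims below.

**Claim (a).** For each $\kappa>0$, $\ p(\eta,\kappa):=\limsup_n\mathbb P\{T'_\eta\ge\kappa\}$ tends to zero as $\eta\downarrow0$.

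**Claim (b).** For each $\eta$, the variable $T^\circ_\eta$ is finite, and $T''_\eta$ converges to it in distribution.

Since $T^\circ_\eta\uparrow T^\circ$ as $\eta\downarrow0$, Claim (b) gives

$$\mathbb P\{T^\circ>\kappa\}\le\liminf_n\mathbb P\{\tilde T^*>\kappa\}\quad(\kappa\in\mathbb R),\qquad\limsup_n\mathbb P\{\tilde T^*\ge\kappa\}\le\mathbb P\{T^\circ_\eta\ge\kappa\}+p(\eta,\kappa)\quad(\kappa>0).$$

Letting $\kappa\to\infty$ shows that $\mathbb P\{T^\circ=\infty\}\le p(\eta,1)$, so $T^\circ$ is finite by Claim (a). Letting $\eta\downarrow0$ shows that $\limsup_n\mathbb P\{\tilde T^*\ge\kappa\}\le\mathbb P\{T^\circ\ge\kappa\}$ for $\kappa>0$.

The last inequality holds for $\kappa\le0$ too, because $T^\circ\ge0$ almost surely. Indeed, as in Dümbgen (2002), $L$ disjoint intervals of length $1/L$ yield $L$ independent standard Gaussian variables, whose maximum is $C(1/L)+o_p(1)$. Convergence in distribution follows. $\square$

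**Proof of Claim (a).** By (4.1), the maximum over windows of length $d\le d_n:=(\log n)^{1/2}$ tends to $-\infty$. On longer windows, replacing $s_d$ with $d^{-1/2}$ causes an error of at most $Kd_n^{-1/2}$. Put $t_d:=d^{1/2}\tilde c_d$, and call a window $I$ of length $d>d_n$ *significant* if

$$|T_I|\ge t_d+\kappa d^{1/2}.$$

As $\kappa>0$ is arbitrary, it suffices to bound the probability that some window of length at most $\eta n$ is significant. By (2.3), $t_d/d$ is non-increasing in $d$.

Let $\epsilon:=\kappa/(50\gamma)$, and let $n$ be so large that $d_n$ exceeds the number $d_\epsilon$ of Corollary 4.2. Consider lengths $d\in\,]D/2,D]$ with $D=2^{-\ell}n$, and put

$$z:=C(D/n)=(2\ell\log2)^{1/2},\qquad\nu:=e^{\epsilon z},\qquad\delta:=\nu^{-3}.$$

All statements below hold for $\ell\ge\ell_0$, where $\ell_0$ does not depend on $n$.

Round the endpoints $j,k$ of each such window $I$ outward to multiples of $G:=\max(1,\lfloor\delta D/2\rfloor)$. The resulting window $J$ has length $N\in\,]D/2,2D]$, and $I$ arises from $J$ by deleting at most $\delta N$ indices at each end. Since $G\ge\delta D/4$, there are at most $K(n/D)e^{6\epsilon z}$ different windows $J$.

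Fix one of them. By (2.3) there is a $\theta>0$ with

$$(5.5)\qquad N\Lambda(\theta)+\log(n/N)\le\theta\big(t_N+\epsilon N^{1/2}\big).$$

Put $\zeta:=\theta N^{1/2}$. By (2.4) and (5.5), $c_N^2/2\le\zeta(\gamma c_N+\epsilon)$. Since $|c_N^2-z^2|\le2\log2$, this implies $\zeta\ge z/(3\gamma)$. We show that

$$(5.6)\qquad\mathbb P\{\text{some }I\text{ rounded to }J\text{ is significant}\}\le K_\epsilon\frac Nn\,e^{-(\kappa-6\epsilon)\zeta}+K\exp(-\nu^{1/5}/K).$$

If $\delta N<1$, then $I=J$, and (5.6) follows from Markov's inequality, Corollary 4.2 and (5.5).

Now let $\delta N\ge1$, that is, $N\ge e^{3\epsilon z}$. By Proposition 2.3 and convexity there is a constant $\theta_0>0$ with $\Lambda(\theta)/\theta\ge\min(\theta,\theta_0)/4$. So (5.5) gives

$$\min(\theta,\theta_0)\le4(\gamma c_N+\epsilon)N^{-1/2}.$$

The right side is less than $\theta_0$, whence $\zeta\le5\gamma z$. By (4.1) it follows that $\theta A_N=o(z)$ as $\ell\to\infty$, uniformly in $n$ and $J$.

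A window $I$ rounded to $J$ has length $d\ge(1-2\delta)N$. Hence

$$t_d+\kappa d^{1/2}\ge(1-2\delta)\big(t_N+\kappa N^{1/2}\big)\ge t_N+(\kappa-2\epsilon)N^{1/2},$$

because $\delta t_NN^{-1/2}\le\delta\gamma c_N\to0$ as $\ell\to\infty$. Apply Proposition 4.5 to $J$. Outside its exceptional event, significance of some $I$ implies

$$(5.7)\qquad|T_J|+KA_NX\ge t_N+(\kappa-4\epsilon)N^{1/2}.$$

In Proposition 4.6 take $Z=\pm\theta T_J$ and $t=K\theta A_N$, and let $B'$ be the set of at most $4\nu$ ranks counted by $X$. Then $\#B\,\#B'/N\le K/\nu$, while $t+4\|a\|_\infty\|b\|_\infty=o(z)$ is at most $\log\nu$. Together with Corollary 4.2 this yields

$$\mathbb E\exp\big(\theta(|T_J|+KA_NX)\big)\le K_\epsilon\exp\big(N\Lambda(\theta)+\epsilon\zeta\big).$$

By Markov's inequality and (5.5), the probability of (5.7) is at most the first term in (5.6). This proves (5.6).

Finally $(\kappa-6\epsilon)\zeta\ge14\epsilon z$ and $n/D=e^{z^2/2}$. Summing (5.6) over $J$ therefore gives at most

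$$K_\epsilon e^{-\epsilon z}+K\exp\big(z^2/2+6\epsilon z-e^{\epsilon z/5}/K\big).$$

This bound does not depend on $n$ and is summable over $\ell$. Windows of length at most $\eta n$ involve only $\ell\ge\lfloor\log_2(1/\eta)\rfloor$, so the claim follows. $\square$

**Proof of Claim (b).** We first show that

$$(5.8)\qquad\max_{I\subset\{1,\dots,n\},\ |I|\ge\eta n}|T_I-L_I(q)|=o_p(n^{1/2}).$$

Round the endpoints of $I$ outward to multiples of $\lfloor\eta n/2\rfloor$. This produces a bounded number of windows $J\supset I$ with $|I|\ge|J|/2$. So it suffices to treat one $J$, of length $N$, and one of the four elementary functions $g$.

Fix $\nu\ge1$, and let $\bar g$ be as in Proposition 4.4. The set $\{g>\bar g\}$ is an interval of length at most $\nu/N$ at one end of $]0,1[$. Hence it contains at most $2\nu$ of the points $r/(|I|+1)$, and $|T_I(g-\bar g)|\le\nu VA_N=o(N^{1/2})$. Moreover, all $L_I(g-\bar g)$ vanish outside an event of probability at most $N\,\mathbb P\{g(U_1)^2>N/\nu\}=o(1)$. Now (5.8) follows from Proposition 4.4 by letting first $n$ and then $\nu$ tend to infinity.

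For $w\in C[0,1]$ define

$$\Phi w(s,t):=\int_0^{V/2}\Big(w\big(s+x_-(y)(t-s)\big)-w\big(s+x_+(y)(t-s)\big)\Big)dy .$$

This is continuous in $(s,t)$, and $\Phi$ is continuous with respect to the supremum norms. The process $\Phi W(s,t)$ is the continuous version of the stochastic integral in $T^\circ$, so $T^\circ_\eta$ is finite.

Let $W_n$ be the linearly interpolated partial sum process of the variables $n^{-1/2}q(U_i)$. We have $\max_{i\le n}|q(U_i)|=o_p(n^{1/2})$. Thus (5.3) and (5.8) give $n^{-1/2}T^*_{jk}=\Phi W_n(j/n,k/n)+o_p(1)$, uniformly in $k-j\ge\eta n$. By (2.4), $\tilde c_d-c_d\to0$ uniformly in $d\ge\eta n$. The claim now follows from Donsker's theorem. $\square$

**Proof of Theorem 2.1.** The bounds on $\gamma$ are in Proposition 2.3. If $\gamma=1$, then $T^*=\tilde T^*$ by (2.4), and part (a) follows from Theorem 2.2. In general, (2.4) and Theorem 2.2 give

$$T^*\le(\gamma-1)(2\log n)^{1/2}+O_p(1).$$

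For the lower bound let $0<\gamma'<\gamma$, and choose $\psi$ with $|\rho(\psi)|>\gamma'(2H(\psi))^{1/2}$. Average $\psi$ over the squares of a regular $L\times L$ grid. This does not increase $H$. It changes $\rho$ by at most $\sigma(\beta-\beta_L)+\sigma(q-q_L)$, where $\beta_L,q_L$ are the cellwise averages, and this tends to zero as $L\to\infty$. Rational doubly stochastic matrices are dense among all doubly stochastic matrices. So we may assume that $\psi$ is as in Proposition 4.3. Note that $H(\psi)>0$, because $\rho(\psi)\neq0$.

Let $0<\epsilon<1$, and choose $d$ as in that proposition with $d\sim(1-\epsilon)\log(n)/H(\psi)$. Consider $\lfloor n/d\rfloor$ disjoint windows of length $d$. Each satisfies $|T_I|\ge d(|\rho(\psi)|-\epsilon)$ with probability at least $n^{-1+\epsilon-o(1)}$, independently of the others. Hence, with probability tending to one,

$$\frac{T^*}{(2\log n)^{1/2}}\ge\frac{(1-\epsilon)^{1/2}(|\rho(\psi)|-\epsilon)}{(2H(\psi))^{1/2}}-1-o(1).$$

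Let $\epsilon\downarrow0$ and then $\gamma'\uparrow\gamma$. $\square$

**Proof of Proposition 4.1.** We construct a copula density from the exponentially tilted law of $\pi$. Let $b_1\le\dots\le b_d$ be the numbers $\beta(i/(d+1))$ in increasing order. This reordering does not change the expectation. Let $P$ be the law on permutations proportional to $\exp(\sum_ib_ia_{\pi(i)})$. Put $\alpha_i:=\mathbb E_Pa_{\pi(i)}$ and $H_P:=\sum_\pi P(\pi)\log(d!\,P(\pi))$. The left side of the asserted inequality equals

$$(5.9)\qquad\sum_ib_i\alpha_i-H_P .$$

For $i<i'$, consider two permutations that differ by exchanging the values at $i$ and $i'$. The one with the larger value of $a_{\pi(i')}$ is at least as likely under $P$. Thus $\alpha_1\le\dots\le\alpha_d$. Since $\|\alpha\|_2\le\|a\|_2$, it follows that $|\alpha_i|\le\|a\|_2\min(i,d+1-i)^{-1/2}$.

Define $\Gamma(x):=\int_0^x\alpha_{\lceil t\rceil}dt$ on $[0,d]$. This function is Lipschitz with constant $\|a\|_\infty$, and $|\Gamma'(t)|\le\|a\|_2(t^{-1/2}+(d-t)^{-1/2})$. With $\bar s:=\min(s,1-s)$, integration gives

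$$(5.10)\qquad|\Gamma(x)-\Gamma(sd)|\le4\|a\|_2\,|x-sd|\,(\bar sd)^{-1/2}\quad\text{for }0<s<1,\ 0\le x\le d .$$

*A balanced sample.* Fix an integer $L\le d$ and divide $]0,1]$ into $L$ equal cells. Let $E$ be the event that, for $d$ independent uniform points, every cell count differs from $d/L$ by at most $L^{-1}(d/L)^{1/2}$. By the central limit theorem, $\liminf_d\mathbb P(E)>0$. Let $Z_1,\dots,Z_d$ have the conditional law of these points given $E$. Each $Z_i$ is uniform, because $E$ depends only on the cell counts and is symmetric in them.

Let $N(s):=\#\{i:Z_i\le s\}$. Given the cell counts, the points are independent and uniform within their cells. The deviations of the counts from $d/L$ sum to zero, so the conditional mean of $N(s)-sd$ is at most $\bar s(d/L)^{1/2}$ in absolute value. Only the cell containing $s$ contributes to the conditional variance, which is at most $2d\min(\bar s,1/L)$. Consequently

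$$(5.11)\qquad\mathbb E|N(s)-sd|\le2\big(d\min(\bar s,1/L)\big)^{1/2}.$$

*Replacing $b_i$ with order statistics.* Let $F(y):=\operatorname{Leb}\{x\in\,]0,1[\,:\beta(x)\le y\}$, let $\beta^\uparrow$ be the quantile function of $F$, and let $k(y):=\#\{i:b_i\le y\}$. By (5.1), $\int|k(y)-F(y)d|\,dy\le V$. Any numbers $-V\le w_1\le\dots\le w_d\le V$ satisfy

$$\sum_i\alpha_iw_i=V\Gamma(d)-\int_{-V}^V\Gamma(\#\{i:w_i\le y\})\,dy .$$

Apply this to $b_i$ and to $\beta^\uparrow(Z_{(i)})$, where $Z_{(i)}$ are the order statistics. With $\bar F:=\min(F,1-F)$, (5.10) and (5.11) yield

$$\begin{aligned}\sum_i\alpha_i\big(b_i-\mathbb E\beta^\uparrow(Z_{(i)})\big)&=\int_{-V}^V\Big(\mathbb E\,\Gamma\big(N(F(y))\big)-\Gamma(k(y))\Big)dy\\&\le V\|a\|_\infty+8\|a\|_2\int_{\{\bar F>0\}}\min\big\{1,(L\bar F(y))^{-1/2}\big\}dy .\end{aligned}$$

The set $\{\bar F>0\}$ is bounded. By dominated convergence we can fix $L$, depending only on $\epsilon$ and $\beta$, such that

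$$(5.12)\qquad\sum_i\alpha_ib_i\le\sum_i\alpha_i\,\mathbb E\beta^\uparrow(Z_{(i)})+V\|a\|_\infty+\epsilon\|a\|_2 .$$

*The copula.* Draw $\pi$ from $P$, independently of the $Z_i$, and set $X_{\pi(i)}:=Z_{(i)}$. The vector $(X_1,\dots,X_d)$ has Lebesgue density $d!\,P(\pi_x)1_E(x)/\mathbb P(E)$, where $\pi_x$ is the permutation sorting $x$. Its relative entropy with respect to Lebesgue measure is therefore $H_P-\log\mathbb P(E)$. Let $f_r$ be the density of $X_r$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. So for large $d$,

$$(5.13)\qquad\sum_r\int f_r\log f_r\le H_P+K_\epsilon .$$

Furthermore $\sum_rf_r=d$, because each $Z_i$ is uniform, and

$$\sum_ra_r\int\beta^\uparrow f_r=\sum_i\alpha_i\,\mathbb E\beta^\uparrow(Z_{(i)}).$$

The map $\tau(x):=F(\beta(x)-)+\operatorname{Leb}\{x'\in\,]0,x[\,:\beta(x')=\beta(x)\}$ preserves Lebesgue measure on $]0,1[$, and $\beta=\beta^\uparrow\circ\tau$ almost everywhere. Hence $\psi(x,v):=f_{\lceil dv\rceil}(\tau(x))$ is a copula density with

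$$d\Big(\iint\beta(x)a_{\lceil dv\rceil}\psi(x,v)\,dx\,dv-H(\psi)\Big)=\sum_i\alpha_i\,\mathbb E\beta^\uparrow(Z_{(i)})-\sum_r\int f_r\log f_r .$$

Combining this with (5.9), (5.12) and (5.13) proves the assertion. $\square$

**Proof of Corollary 4.2.** By (5.2), replacing the scores $q(r/(d+1))$ with $\bar a_r$ changes $T^*_{0d}$ by at most a nonrandom quantity $o(d^{1/2})$. Apply Proposition 4.1 with $\epsilon/2$ and $a=\pm\theta\bar a$. For a copula density $\psi$, let $\bar\psi$ be its average in $v$ over the $d$ cells. Then $\iint\beta(x)\bar a_{\lceil dv\rceil}\psi=\rho(\bar\psi)$ and $H(\bar\psi)\le H(\psi)$. So the supremum is at most $\Lambda(\theta)$, and (5.2) bounds the remaining terms. $\square$

**Proof of Proposition 4.3.** Let $p_{ab}$, $1\le a,b\le L$, be the masses of the squares, and let $d$ be a multiple of their common denominator. Divide the positions and the ranks into $L$ consecutive blocks of size $d/L$. Let $E$ be the event that, for all $a,b$, exactly $p_{ab}d$ positions in block $a$ have their rank in block $b$. By Stirling's formula,

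$$\mathbb P(E)=\frac{((d/L)!)^{2L}}{d!\prod_{a,b}(p_{ab}d)!}=\exp\big(-dH(\psi)+O(\log d)\big).$$

Given $E$, a position in block $a$ has any specified rank in block $b$ with probability $L^2p_{ab}/d$. So (5.1) and (5.2) give $\mathbb E(T^*_{0d}\mid E)=d\rho(\psi)+o(d)$. Since $|T^*_{0d}|\le Kd$, the conditional probability of $|T^*_{0d}|\ge d(|\rho(\psi)|-\epsilon)$ is bounded away from zero for large $d$. $\square$

**Proof of Proposition 4.4.** We apply the argument of Bahadur (1966) to each level set of $g$. By reflecting the $U_i$ we may assume that $g$ is non-increasing. We may also assume that $\nu$ exceeds a large constant, since otherwise the assertion is void for large $K$.

Put $\Delta_\ell(p):=\sum_{i\le\ell}(1\{U_i\le p\}-p)$. For an integer $w\ge\nu$ let $E_w$ be the event that, for all $\ell\le N$ and all $p,p'\in[0,\min(1,2w/N)]$,

$$|\Delta_\ell(p)|\le w^{3/5},\qquad\text{and}\qquad|\Delta_\ell(p)-\Delta_\ell(p')|\le w^{2/5}\ \text{ if }\ N|p-p'|\le6w^{3/5}.$$

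If $p$ lies between consecutive multiples $p_-,p_+$ of $1/N$, then $\Delta_\ell(p_-)-1\le\Delta_\ell(p)\le\Delta_\ell(p_+)+1$. So it suffices to consider at most $2w+1$ grid points and their pairs, with the two bounds reduced by $2$. The relevant variances are at most $2w$ and $6w^{3/5}+2$, respectively. Bernstein's maximal inequality gives $\mathbb P(E_w^c)\le Kw^2\exp(-w^{1/5}/K)$. Thus all $E_w$ with $w\ge\nu$ occur with probability at least $1-K\exp(-\nu^{1/5}/K)$. We work on this event.

Let $M:=(N/\nu)^{1/2}$ and $0<y<M$. The set $\{g>y\}$ is empty or an interval with left endpoint $0$. Its length $p$ is at most $y^{-2}$. Put $w:=\lceil N/y^2\rceil$, so that $\max(\nu,Np)\le w\le2N/y^2$.

Let $I$ have length $d\ge N/2$. The number $k_y$ of ranks $r$ with $g(r/(d+1))>y$ satisfies $|k_y-pd|\le1$. Let $\hat p$ be the $k_y$-th smallest $U_i$ in $I$, with $\hat p:=0$ if $k_y=0$. Then $g(R_I(i)/(d+1))>y$ is equivalent to $U_i\le\hat p$.

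Put $h:=6w^{3/5}/N$, so that $hd\ge3w^{3/5}$ and $p+h\le2w/N$. If $p+h\le1$, then at least $(p+h)d-2w^{3/5}\ge k_y$ of the $U_i$ in $I$ lie in $[0,p+h]$. If $p-h\ge0$, then at most $(p-h)d+2w^{3/5}<k_y$ of them lie in $[0,p-h]$. In all cases $|\hat p-p|\le h$. Now (5.3) and (5.1) give

$$\Big|\sum_ib_I(i)\big(1\{U_i\le\hat p\}-1\{U_i\le p\}\big)\Big|\le V\max_\ell|\Delta_\ell(\hat p)-\Delta_\ell(p)|+V\le Kw^{2/5}.$$

The indicators of $U_i\le p$ and $g(U_i)>y$ differ for at most one $i$. Since $\bar g=\int_0^M1\{g>y\}dy$, we obtain

$$|T_I(\bar g)-L_I(\bar g)|\le K\int_0^M(N/y^2)^{2/5}dy\le K\nu^{-1/10}N^{1/2}.\qquad\square$$

**Proof of Proposition 4.5.** For $I\in\mathcal I$ we have $|\ell_\pm(I,y)-\ell_\pm(J,y)|\le\delta N+2\le3\delta N$. So (5.3) implies

$$(5.14)\qquad\Big|\sum_i\big(b_I(i)-b_J(i)\big)\xi_i\Big|\le V\max\big\{|S_\ell-S_{\ell'}|:0\le\ell,\ell'\le N,\ |\ell-\ell'|\le3\delta N\big\}.$$

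Let $\omega(i):=\max_{I\in\mathcal I}|b_I(i)-b_J(i)|\le V$. Applying (5.3) to the $i$-th unit vector shows that

$$\omega(i)\le\sum_\pm\int_0^{V/2}1\{|i-\ell_\pm(J,y)|\le3\delta N\}\,dy,\qquad\text{so}\quad\sum_i\omega(i)\le7V\delta N .$$

Let $B$ consist of those $i\in J$ that satisfy $\omega(i)>1/\nu$ or lie outside some $I\in\mathcal I$. Then $\#B\le KN/\nu^2$.

By linearity and reflection it suffices to treat one of the four elementary functions $g$, assumed non-increasing. Let $M:=(N/\nu)^{1/2}$ and $\bar g:=\min(g,M)$.

*The truncated part.* Use (5.14) with $\xi_i:=\bar g(U_i)-\int\bar g$. These variables are bounded by $M$ and have variance at most one. Split $J$ into at most $\nu^3$ consecutive blocks of length $\lceil3\delta N\rceil$, the last one possibly shorter. Apply Bernstein's maximal inequality on each block with $t=\nu^{-1/10}N^{1/2}$. The maximum in (5.14) is then at most $3t$, outside an event of probability at most $2\nu^3\exp(-\nu^{2/5}/K)$. By (5.1), centering changes each $L_I(\bar g)$ by at most $V\le Vt$. Together with Proposition 4.4 this gives $\max_I|T_I(\bar g)-T_J(\bar g)|\le Kt$ with the required probability.

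*The remainder.* Let $I\in\mathcal I$ have length $d$. Put $a_r:=(g-\bar g)(r/(N+1))$ and $a'_r:=(g-\bar g)(r/(d+1))$. Both sequences are non-increasing, lie in $[0,A_N]$, and vanish for $r>2\nu$. For $r\le2\nu$ we have $r(N-d)\le4N/\nu^2\le d$, which implies $a_{r+1}\le a'_r\le a_r$. Hence

$$\sum_r|a'_r-a_r|\le A_N .$$

Since $R_I(i)\le R_J(i)$ for $i\in I$, and $J\setminus I\subset B$,

$$\sum_{i\in I}|a_{R_I(i)}-a_{R_J(i)}|\le\sum_{r=1}^Na_r-\sum_{i\in I}a_{R_J(i)}=\sum_{i\in J\setminus I}a_{R_J(i)}\le A_NX .$$

Finally, separating the indices in $B$ from the others,

$$\sum_{i\in J}|b_I(i)-b_J(i)|\,a_{R_J(i)}\le A_N(VX+2).$$

These three inequalities give $|T_I(g-\bar g)-T_J(g-\bar g)|\le KA_N(1+X)$. $\square$

**Proof of Proposition 4.6.** We use a coupling by transpositions, familiar from Bolthausen (1984). Let $S\subset B$, and let $\iota:S\to B'$ be injective. For each $i\in S$ in turn, exchange two values of $\pi$ if necessary so that $\pi(i)=\iota(i)$. The result is uniform among the permutations extending $\iota$, and each exchange alters $Z$ by at most $w:=4\|a\|_\infty\|b\|_\infty$. Hence $\mathbb E(e^Z\mid\pi|_S=\iota)\le e^{w\#S}\,\mathbb Ee^Z$.

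Moreover $\mathbb P\{\pi(S)\subset B'\}\le(\#B'/N)^{\#S}$ and $e^{tX}\le\sum_{S\subset B}e^{t\#S}1\{\pi(S)\subset B'\}$. Therefore

$$\mathbb Ee^{Z+tX}\le\Big(1+\frac{\#B'}N\,e^{t+w}\Big)^{\#B}\,\mathbb Ee^Z,$$

which implies the assertion. $\square$

### References

- ARIAS-CASTRO, E., R.M. CASTRO, E. TÁNCZOS AND M. WANG (2018). Distribution-free detection of structured anomalies: permutation and rank-based scans. *J. Amer. Statist. Assoc.* **113**, 789–801
- BAHADUR, R.R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37**, 577–580
- BOLTHAUSEN, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. verw. Gebiete* **66**, 379–386
- DUAN, D., H. LYU AND W. POWELL (2026). Poisson contingency tables, Gibbs permutations, and entropic optimal transport. Preprint, arXiv:2610.14616
- DÜMBGEN, L. (2002). Application of local rank tests to nonparametric regression. *J. Nonparametr. Statist.* **14**, 511–537
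- DÜMBGEN, L. AND V.G. SPOKOINY (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29**, 124–152
- ERDŐS, P. AND A. RÉNYI (1970). On a new law of large numbers. *J. Analyse Math.* **23**, 103–111
- HÁJEK, J. (1961). Some extensions of the Wald-Wolfowitz-Noether theorem. *Ann. Math. Statist.* **32**, 506–523
- KÖHNE, J. AND F. MIES (2025). At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. Preprint, arXiv:2506.05112
- MUKHERJEE, S. (2016). Estimation in exponential families on permutations. *Ann. Statist.* **44**, 853–875
- ROHDE, A. (2008). Adaptive goodness-of-fit tests based on signed ranks. *Ann. Statist.* **36**, 1346–1374
- SHAO, Q.-M. (1995). On a conjecture of Révész. *Proc. Amer. Math. Soc.* **123**, 575–582
- WOODWORTH, G.G. (1970). Large deviations and Bahadur efficiency of linear rank statistics. *Ann. Math. Statist.* **41**, 251–283
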